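\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}
\title{A short proof of realization equivalence\\ for sequence--form replicator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replicator dynamics of an extensive--form game, written in normal form, can have exponentially many variables. Gatti, Panozzo, and Restelli introduced replicator dynamics for the much smaller \emph{sequence form}, and their main theorem states that the two dynamics are realization equivalent. We give a short proof based on one observation: the auxiliary vectors in their dynamics are conditional probabilities. The theorem needs a hypothesis that the original proof uses and the original statement omits, namely that the normal--form strategy has product form. We show that the statement is false without it, and we identify the game trees in which it can be dropped. The same observation shows that the dynamics produce well--defined strategies and, in continuous time, that the equivalence holds along entire trajectories.
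\end{abstract}

\section{Introduction}

Evolutionary game theory studies populations of agents whose strategies spread according to their success. Its basic model is the \emph{replicator dynamics}. For an extensive--form game, these dynamics are traditionally written in the \emph{normal form}~\cite{cressman}, which can be exponentially larger than the game tree. The \emph{sequence form}~\cite{stengel} needs only one variable per action. Gatti, Panozzo, and Restelli~\cite{gpr} defined replicator dynamics on it, and their approach was later extended to more than two agents~\cite{lanctot} and to other dynamics~\cite{gr}.

The main theorem of~\cite{gpr} is Theorem~10 (we use the numbering of the arXiv version). It says that if a normal--form profile and a sequence--form profile are realization equivalent, then they remain so after one step of the respective dynamics. Its proof checks a vector identity component by component (Lemma~9), passes to behavioral strategies, and calls on a summation formula over plans (Lemma~14, in the appendix). The proof of that formula starts by writing the probability of a plan as the product of the probabilities of its actions. This is an additional hypothesis: every normal--form strategy is realization equivalent to one of this form, but it need not have this form itself.

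The contributions of this paper are as follows.
\begin{itemize}
\item We show that the theorem, read literally for all normal--form strategies, is false, and that no other choice of sequence--form dynamics would make it true.
\item We prove it for all product strategies, which covers every case that the original argument covers. The proof consists of one independence argument and one conditional expectation. It uses neither behavioral strategies nor the summation formula, and it yields the sequence--form constraints (Theorem~4 and Lemmas~5--6 of~\cite{gpr}) as a corollary.
\item We deduce the continuous--time equivalence for all times, assuming product form only at the start.
\item We determine exactly for which strategies, and for which game trees, the discrete--time equivalence holds whatever the utilities.
\end{itemize}

Several ingredients come from earlier work. Our Lemma~\ref{lem:cond} is the conditional form of Lemma~9 of~\cite{gpr}, and the main saving lies in its proof. Describing selection by conditional mean fitness is classical in population genetics, where the product distributions are called the \emph{Wright manifold}. In that setting, Meir and Parkes~\cite{meir} compare conditional with marginal payoffs and point out that discrete--time dynamics need not preserve product form. Cressman~\cite{cressman} uses the Wright manifold, and its invariance in continuous time, to study extensive--form games. Farina et al.~\cite[Theorem~4.1]{farina} show that exponential weights on plans retain product form, and we use the same computation in continuous time. Their discrete--time update, also studied in~\cite{bai}, differs from the one considered here. None of these results is assumed below.

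\section{Game theoretical preliminaries}

\textbf{Extensive--form games}. We consider a finite game with perfect recall and any number of agents. The set of terminal nodes is $T$, and the utility of agent~$i$ is $u_i:T\to\mathbb R$. The actions available at an information set $h$ form the set $\rho(h)$, and different information sets have disjoint sets of actions. We fix an agent~$i$ and omit her index when possible.

\medskip\noindent
\textbf{Sequence form~\cite{stengel}}. The \emph{sequence} $q_i(v)$ of a node $v$ is the set of actions of agent~$i$ on the path to~$v$. By perfect recall, all the nodes of one of her information sets $h$ have the same sequence $q_h$. The nonempty sequences are therefore the sets $q(a)=q_h\cup\{a\}$ with $a\in\rho(h)$. Any sequence containing $a$ has $q(a)$ as a prefix, so the intersection of two sequences is their longest common prefix. A sequence \emph{crosses} $h$ if it contains an action of $\rho(h)$. A sequence--form strategy is a vector $\bx\geq 0$ such that
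\begin{equation}\label{eq:constraints}
x(\emptyset)=1,\qquad x(q_h)=\sum_{a\in\rho(h)}x(q(a))\quad\text{for every information set $h$ of agent~$i$}.
\end{equation}

\noindent
\textbf{Reduced normal form}. A \emph{plan} is a set $p$ of actions of agent~$i$ such that, at each of her information sets,
\begin{equation}\label{eq:plan}
|p\cap\rho(h)|=\begin{cases}1&\text{if }q_h\subseteq p,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The sequences contained in $p$ are thus $\emptyset$ and the $q(a)$ with $a\in p$. A normal--form strategy $\bpi$ is a probability distribution over plans. We write $\Pr$ and $\E$ for probability and expectation when $p$ is drawn from $\bpi$, and we identify a sequence $q$ with the event $q\subseteq p$. By~\eqref{eq:plan}, the numbers $\Pr(q)$ satisfy~\eqref{eq:constraints}.

\medskip\noindent
\textbf{Realization equivalence}. Realization equivalent strategies are those that reach every node with the same probability, whatever the opponents do. In the probability of reaching $v$, agent~$i$ contributes the factor $\Pr(q_i(v))$ under $\bpi$ and the factor $x(q_i(v))$ under $\bx$, and the opponents can make their own factors equal to~$1$. Hence $\bpi$ and $\bx$ are realization equivalent exactly when
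\[
x(q)=\Pr(q)\qquad\text{for every sequence }q.
\]

\noindent
\textbf{Utilities}. Let each opponent $j$ play $\bx_j$, or any strategy realization equivalent to it. Grouping the terminal nodes by the sequence of agent~$i$, the expected utility of plan $p$ is
\begin{equation}\label{eq:fitness}
f(p)=\sum_{r\subseteq p}c(r),\qquad\text{where}\qquad
c(r)=\sum_{z\in T:\,q_i(z)=r}u_i(z)\prod_{j\neq i}x_j(q_j(z))
\end{equation}
and $r$ ranges over sequences. In the two--agent notation of~\cite{gpr}, the vector $\bc$ is $U_1\bx_2$ for agent~1 and $U_2^{T}\bx_1$ for agent~2.

\begin{exam}\label{ex:game}
The running example of~\cite{gpr} is the following perfect--information game. Agent~1 either ends the game by $\mathsf{L_1}$, with utilities $(2,4)$, or plays $\mathsf{R_1}$. In the latter case agent~2 plays $\mathsf l$ or $\mathsf r$. After $\mathsf l$, agent~1 chooses between $\mathsf{L_2}$, giving $(3,1)$, and $\mathsf{R_2}$, giving $(3,3)$. After $\mathsf r$, she chooses between $\mathsf{L_3}$, giving $(2,1)$, and $\mathsf{R_3}$, giving $(4,2)$. If agent~2 mixes uniformly, the plans containing $\mathsf{R_1}$ earn
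\[
\begin{array}{c|cccc}
p&\mathsf{R_1L_2L_3}&\mathsf{R_1L_2R_3}&\mathsf{R_1R_2L_3}&\mathsf{R_1R_2R_3}\\ \hline
f(p)&5/2&7/2&5/2&7/2
\end{array}
\]
\end{exam}

\noindent
\textbf{Replicator dynamics}. With a prime denoting time $t+1$, and unprimed quantities taken at time $t$, the normal--form dynamics in discrete and continuous time are
\begin{align}
\pi'(p)&=\pi(p)\,f(p)/\E[f],\label{eq:nfd}\\
\dot\pi(p)&=\pi(p)\,\bigl(f(p)-\E[f]\bigr).\label{eq:nfc}
\end{align}
In discrete time we take utilities to be positive, as usual, so that~\eqref{eq:nfd} defines a strategy. Working with the reduced normal form loses nothing: unreduced plans with the same reduction earn the same utility, so their total probability obeys the same equations.

\section{Discrete--time replicator dynamics in sequence form}

The dynamics of~\cite{gpr} are
\begin{equation}\label{eq:sfd}
x'(q)=x(q)\,\frac{\bg_q\cdot\bc}{\bx\cdot\bc},
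\end{equation}
with $x'(q)=0$ when $x(q)=0$. When $x(q)>0$, their Algorithm~1 defines the vector $\bg_q$ as follows. For a sequence $r$, put $s=q\cap r$. If $r\neq s$, let $h$ be the information set of the first action of $r$ after $s$, so that $q_h=s$. Then
\begin{equation}\label{eq:g}
g_q(r)=\begin{cases}
1&\text{if }r=s,\\
0&\text{if $r\neq s$ and $q$ crosses $h$},\\
x(r)/x(s)&\text{if $r\neq s$ and $q$ does not cross $h$}.
\end{cases}
\end{equation}

We first show that some hypothesis on the normal--form strategy is unavoidable.

\begin{prop}\label{prop:false}
In the game of Example~\ref{ex:game}, no update rule on sequence--form profiles preserves realization equivalence with~\eqref{eq:nfd} for all normal--form profiles. In particular, \eqref{eq:sfd} does not.
\end{prop}

\emph{Proof}. Let agent~2 mix uniformly. On the four plans listed in Example~\ref{ex:game}, consider the strategies
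\[
\bigl(\tfrac12,0,0,\tfrac12\bigr)\qquad\text{and}\qquad\bigl(\tfrac14,\tfrac14,\tfrac14,\tfrac14\bigr).
\]
Both give probability $1$ to $\mathsf{R_1}$ and $\frac12$ to each of its four extensions, so they are realization equivalent to the same $\bx$. Both have $\E[f]=3$. After one step of~\eqref{eq:nfd}, the sequence $\mathsf{R_1L_2}$ has probability $\frac5{12}$ under the first and $\frac12$ under the second. No $\bx'$ is realization equivalent to both.\hfill$\Box$

\medskip
The example also applies in continuous time: under~\eqref{eq:nfc}, the probability of $\mathsf{R_1L_2}$ has initial derivative $-\frac14$ for the first strategy and $0$ for the second.

\section{Realization equivalence of the two dynamics}

\begin{defn}[Product strategy]
A normal--form strategy is a \emph{product strategy} if $\pi(p)$ is proportional to $\prod_{a\in p}w(a)$ for some weights $w(a)\geq0$.
\end{defn}

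The proof in~\cite{gpr} treats the case in which $w$ is a behavioral strategy. We never need the weights to be normalized, which will be useful in continuous time.

\begin{lem}\label{lem:cond}
Given
\begin{itemize}
\item a product strategy $\bpi$ and the sequence--form strategy $\bx$ realization equivalent to it,
\item a sequence $q$ with $x(q)>0$,
\end{itemize}
we have $g_q(r)=\Pr(r\mid q)$ for every sequence $r$.
\end{lem}

\emph{Proof}. In the first case of~\eqref{eq:g}, every plan containing $q$ contains $r$. In the second, $q$ and $r$ take different actions at $h$, so no plan contains both.

In the third, let $B$ consist of the agent's actions at $h$ and at her information sets below $h$, that is, those $h'$ for which $q_{h'}$ crosses $h$. For plans containing $s=q_h$, the parts $p\cap B$ and $p\setminus B$ can be chosen separately, because condition~\eqref{eq:plan} involves only the first part at $h$ and below, and only the second part elsewhere. The weight of $p$ is the product of the weights of the two parts, so they are independent given $s$. As $r\setminus s\subseteq B$ and $q\cap B=\emptyset$, the events $r$ and $q$ are independent given $s$. Since $q$ implies $s$, we get $\Pr(r\mid q)=\Pr(r\mid s)=x(r)/x(s)$.\hfill$\Box$

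\medskip
The main theorem follows by summing the replicator equation over the plans that contain a sequence.

\begin{thm}\label{thm:main}
Given
\begin{itemize}
\item a normal--form profile $(\bpi_j)_j$, with successor $(\bpi'_j)_j$ under~\eqref{eq:nfd},
\item the realization equivalent sequence--form profile $(\bx_j)_j$, with successor $(\bx'_j)_j$ under~\eqref{eq:sfd},
\end{itemize}
the successors $\bpi'_i$ and $\bx'_i$ are realization equivalent for every agent~$i$ whose $\bpi_i$ is a product strategy.
\end{thm}

\emph{Proof}. If $x(q)=0$, both successors give $q$ probability $0$. Otherwise, by~\eqref{eq:nfd}, \eqref{eq:fitness}, and Lemma~\ref{lem:cond}, in this order,
\begin{equation}\label{eq:main}
\sum_{p\supseteq q}\pi'(p)
=\Pr(q)\,\frac{\E[f\mid q]}{\E[f]}
=x(q)\,\frac{\sum_r\Pr(r\mid q)\,c(r)}{\bx\cdot\bc}
=x(q)\,\frac{\bg_q\cdot\bc}{\bx\cdot\bc},
\end{equation}
which is $x'(q)$.\hfill$\Box$

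\medskip
The hypothesis places no restriction on the sequence--form profile, by the construction of Kuhn~\cite{kuhn}. Given $\bx$, put $\sigma(a)=x(q(a))/x(q_h)$ for $a\in\rho(h)$, taking $\sigma$ uniform on $\rho(h)$ if $x(q_h)=0$. Starting from the root, draw an action independently from $\sigma$ at each $h$ whose sequence $q_h$ has been drawn. The result equals $p$ with probability $\prod_{a\in p}\sigma(a)$, and it contains $q$ with probability $\prod_{a\in q}\sigma(a)=x(q)$. Its distribution $K(\bx)$ is therefore a product strategy realization equivalent to~$\bx$.

\begin{cor}
The dynamics~\eqref{eq:sfd} map sequence--form profiles to sequence--form profiles.
\end{cor}

\emph{Proof}. Apply Theorem~\ref{thm:main} with $\bpi_j=K(\bx_j)$. Each $\bx'_j$ is the vector of sequence probabilities of $\bpi'_j$, so it is nonnegative and satisfies~\eqref{eq:constraints}.\hfill$\Box$

\section{Continuous--time replicator dynamics in sequence form}

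In continuous time, the dynamics of~\cite{gpr} are
\begin{equation}\label{eq:sfc}
\dot x(q)=x(q)\,(\bg_q-\bx)\cdot\bc,
\end{equation}
with $\dot x(q)=0$ when $x(q)=0$. The next result corresponds to their Theorems~11 and~12.

\begin{thm}\label{thm:cont}
Given
\begin{itemize}
\item a solution $(\bpi_j(t))_j$ of~\eqref{eq:nfc} that starts from product strategies,
\item the sequence--form profile $(\bx_j(t))_j$ realization equivalent to it at each $t\geq0$,
\end{itemize}
the curve $(\bx_j(t))_j$ solves~\eqref{eq:sfc}. It is the only curve of sequence--form profiles that does so with the same initial value.
\end{thm}

\emph{Proof}. Fix an agent, and let $w$ be her initial weights. Integrating~\eqref{eq:nfc} and using~\eqref{eq:fitness}, we obtain, up to positive factors that do not depend on $p$,
\[
\pi(p,t)\;\propto\;\pi(p,0)\exp\int_0^t f(p,\tau)\,d\tau
\;\propto\;\prod_{a\in p}\left(w(a)\exp\int_0^t c(q(a),\tau)\,d\tau\right).
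\]
So $\bpi(t)$ is always a product strategy. By Lemma~\ref{lem:cond},
\[
\dot x(q)=\sum_{p\supseteq q}\dot\pi(p)=x(q)\bigl(\E[f\mid q]-\E[f]\bigr)=x(q)\,(\bg_q-\bx)\cdot\bc
\]
when $x(q)>0$, and the sum vanishes when $x(q)=0$.

For uniqueness it suffices that the right--hand side of~\eqref{eq:sfc} be Lipschitz on the compact set of profiles. It is a polynomial in the coordinates and in the quantities $x(q)g_q(r)$, each of which is $x(q)$, $0$, or $x(q)x(r)/x(s)$. On the convex set $0\leq\alpha,\beta\leq\gamma$, the function $\alpha\beta/\gamma$, extended by $0$ at the origin, is continuous, and away from the origin its partial derivatives have absolute value at most~$1$. It is therefore Lipschitz.\hfill$\Box$

\section{Analyzing the product hypothesis}

The proofs above are complete without this section, whose purpose is to show how far Theorem~\ref{thm:main} can be extended. First, the identity in Lemma~\ref{lem:cond} is exactly what the equivalence requires.

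\begin{prop}\label{prop:exact}
Given
\begin{itemize}
\item any normal--form strategy $\bpi$ of agent~$i$, and the realization equivalent $\bx$,
\item opponents' strategies that give every sequence positive probability,
\end{itemize}
the successors $\bpi'$ and $\bx'$ are realization equivalent for all positive $u_i$ if and only if $g_q(r)=\Pr(r\mid q)$ for all $r$ and all $q$ with $x(q)>0$.
\end{prop}

\emph{Proof}. Fix $q$ with $x(q)>0$ and put $d(r)=\Pr(r\mid q)-g_q(r)$. The first two equalities in~\eqref{eq:main} hold for every $\bpi$, so the successors agree at $q$ exactly when
\[
0=\sum_r d(r)\,c(r)=\sum_{z\in T}u_i(z)\,d(q_i(z))\prod_{j\neq i}x_j(q_j(z)).
\]
This holds if $d=0$. Conversely, if it holds for all positive $u_i$, then $d(q_i(z))=0$ for every $z\in T$, and so $d$ vanishes on all maximal sequences. Both $\Pr(\cdot\mid q)$ and $\bg_q$ satisfy~\eqref{eq:constraints}, the latter by Lemma~\ref{lem:cond} applied to $K(\bx)$. Hence $d(q_h)=\sum_{a\in\rho(h)}d(q(a))$, and backward induction gives $d=0$.\hfill$\Box$

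\begin{cor}\label{cor:trees}
Suppose that every information set of agent~$i$ has at least two actions. The conclusion of Theorem~\ref{thm:main} holds for agent~$i$, for all normal--form profiles and all positive utilities, if and only if no two of her information sets have the same sequence. In that case all her strategies are product strategies.
\end{cor}

\emph{Proof}. If no two have the same sequence, each plan is a single maximal sequence. Then $\pi(p)=x(p)$, so $\bx$ determines $\bpi$ and $\bpi=K(\bx)$. Thus Theorem~\ref{thm:main} applies.

Now let $q_h=q_{h'}=s$ with $h\neq h'$. Choose distinct $a,b\in\rho(h)$ and distinct $a',b'\in\rho(h')$, and mix equally a plan containing $s\cup\{a,a'\}$ and a plan containing $s\cup\{b,b'\}$. Then $\Pr(q(a')\mid q(a))=1$, whereas $g_{q(a)}(q(a'))=\frac12$. By Proposition~\ref{prop:exact}, the conclusion fails for some positive utilities.\hfill$\Box$

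\medskip
When the condition of Corollary~\ref{cor:trees} holds for all agents, Theorem~\ref{thm:main} can be iterated indefinitely. In general it cannot, because~\eqref{eq:nfd} may destroy product form.

\begin{exam}
Keep the tree of Example~\ref{ex:game}. Give agent~1 utility $1$ after $\mathsf{L_2}$ or $\mathsf{L_3}$, and utility $3$ after $\mathsf{R_2}$ or $\mathsf{R_3}$. Give agent~2 utility $1$ everywhere, so that her uniform strategy never changes. The four listed plans now earn $1,2,2,3$. From the uniform strategy on them, which is a product strategy, \eqref{eq:nfd} gives
\[
\tfrac14(1,1,1,1)\;\longmapsto\;\tfrac18(1,2,2,3)\;\longmapsto\;\tfrac1{18}(1,4,4,9),
\]
so the probability of $\mathsf{R_1R_2}$ takes the values $\frac12,\frac58,\frac{13}{18}$. Under~\eqref{eq:sfd}, the common value $y$ of $x(\mathsf{R_1R_2})$ and $x(\mathsf{R_1R_3})$ obeys $y'=y(2+y)/(1+2y)$ and takes the values $\frac12,\frac58,\frac{35}{48}$. The two dynamics differ at the second step.
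\end{exam}

In every game, however, Theorem~\ref{thm:main} describes the whole orbit of~\eqref{eq:sfd}: it is realization equivalent to the normal--form process that replaces each $\bpi_j$ by $K(\bx_j)$ before each step of~\eqref{eq:nfd}.

\section{Conclusions and future works}

The sequence--form dynamics of~\cite{gpr} let each sequence grow according to the mean utility of the plans that contain it, computed under a product strategy. This one fact gives realization equivalence and the sequence--form constraints, in both discrete and continuous time. The product hypothesis cannot be omitted in general. Continuous time preserves it, while discrete time may not.

Two questions remain for future work: how far apart the two discrete--time orbits can drift when selection is weak, and whether conditioning also shortens the proofs for the other sequence--form dynamics of~\cite{gr}.

\end{document}
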